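\documentclass[preprint]{elsarticle}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{remark}{\it Remark}[section]
\newtheorem{lemma}{\it Lemma}[section]
\newtheorem{proposition}{\it Proposition}[section]
\newtheorem{theorem}{\it Theorem}[section]
\newtheorem{corollary}{\it Corollary}[section]

\newcommand{\gm}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A three-frequency barrier for periodic discrete quadratic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ryckelynck and Smoch obtained periodic and choreographic solutions to the classical and discrete Euler-Lagrange equations of a quadratic lagrangian by assuming that all the characteristic roots are simple and commensurable. In the discrete case, this means that the multipliers are distinct roots of unity. We determine the dimensions in which these assumptions can hold, for consistent scale derivatives of any length, provided that the lagrangian has no gyroscopic term or that the scale derivative is antisymmetric. The discrete assumption then allows at most three frequencies, unless the discrete second derivative is the three-point one, and three is attained for every length. The classical and discrete assumptions are compatible only for a single frequency. The main step is a sharp result on roots of unity: if a Laurent polynomial $F(z)=F(1/z)$ is not of the shape $\alpha(z^m+z^{-m})+\beta$, there are at most three numbers $c$ such that all the zeros of $F-c$ are roots of unity.
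\end{abstract}

\maketitle

\section{Introduction}

In the discrete calculus of variations of Cresson \cite{Cre}, as extended by Ryckelynck and Smoch \cite{RS1,RS2}, the role of the velocity is played by a scale derivative
\begin{equation}
\Box_\varepsilon\mathbf{x}(t)=\frac1\varepsilon\sum_{j=-N}^N\gamma_j\,\mathbf{x}(t+j\varepsilon),\qquad \gamma_j\in\mathbb{C}.
\label{box}
\end{equation}
The paper \cite{RS} solves the classical and discrete Euler-Lagrange equations (C.E.L. and D.E.L.) for $n$ particles with quadratic interactions in $\mathbb{R}^d$. Its Theorem 5.1 deals with periodicity and choreographies, and rests on two conditions, recalled in Section 2 as (C) and (D). Condition (C) says that the classical frequencies are real, distinct and commensurable. Condition (D) says that the multipliers of D.E.L. are distinct roots of unity. They involve $2d$ frequencies in the periodicity criteria and $d$ frequencies in the existence result for choreographies, where both are assumed.

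No restriction on $d$ appears in that theorem. Since $N$, $\varepsilon$ and the $\gamma_j$ are all at our disposal, one might expect that a long and well-tuned operator meets these conditions in any dimension. We show that this is not so. Assume that $\Box_\varepsilon$ is consistent, and that either the lagrangian has no gyroscopic term or $\gamma_{-j}=-\gamma_j$ for all $j$. Then the following holds.
\begin{itemize}
\item Condition (D) allows at most three frequencies, unless the discrete second derivative is the three-point difference of St\"ormer's scheme. Three is attained for every $N$.
\item Under (D), no two classical frequencies are commensurable. So the hypotheses of the choreography theorem of \cite{RS} can be fulfilled only when $d=1$.
\item For a fixed operator and a fixed lagrangian with at least two frequencies, (D) holds for at most nine values of $\varepsilon$.
\end{itemize}
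These statements concern the periodicity of all the modes at once. They do not exclude particular choreographies which use only a part of the spectrum.

The first statement comes from a theorem of independent interest. A polynomial having four fibres made only of numbers $2\cos\theta$, $\theta\in\pi\mathbb{Q}$, is an affine function of a Chebyshev polynomial, and four cannot be replaced with three in any degree $m\geq2$.

Vanishing sums of a few roots of unity have been classified by W\l odarski \cite{W}, Conway and Jones \cite{CJ}, and Poonen and Rubinstein \cite{PR}, up to twelve terms. These tables settle our problem in degree 2, and we use them there, but in degree $m$ the relations have $4m$ terms. The best general tool that we know is the bound of Beukers and Smyth \cite{BS} for torsion points on curves. Under nondegeneracy assumptions it gives ten fibres instead of three (Remark \ref{remBS}). We follow another route. It combines the discriminant argument of Schur and Fekete \cite{Sch,F} with inequalities between the first nonzero coefficients of a bounded holomorphic function, an idea that we borrow from Smyth \cite{Sm}. On the mechanical side, the three-term operators whose multipliers lie on the unit circle for small $\varepsilon$ are described in \cite[Proposition 5.1]{RS1}, and the relation between commensurability and choreographies of classical quadratic systems is studied in \cite{EF}. We know of no earlier bound for the number of frequencies allowed by (D).

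Section 2 recalls the equations of motion and reduces (D) to a scalar problem. Section 3, which can be read independently, proves the theorem on roots of unity. Its consequences for periodicity and choreographies are drawn in Section 4, and those for the limit $\varepsilon\to0$ in Section 5. Section 6 gives examples which attain the bound three, and a gyroscopic example which exceeds it.

\section{Equations of motion and commensurability conditions}

We keep the notation of \cite{RS}. The lagrangian is built from constant real $d\times d$ matrices $J_1,\ldots,J_5$. The first four are symmetric, and the gyroscopic matrix $J_5$ is skew-symmetric. For $\nu\in\{0,n\}$ we set
\[
M_\nu=J_1+2(\nu-1)J_3,\qquad K_\nu=-J_2-2(\nu-1)J_4 .
\]
We work away from the ends of the time interval, where the cut-off functions of \cite{RS} are equal to 1, and we write $\Box_{-\varepsilon}\mathbf{x}(t)=\varepsilon^{-1}\sum_j\gamma_j\mathbf{x}(t-j\varepsilon)$. Up to constant forcing terms, C.E.L. and D.E.L. split into the systems
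\begin{gather*}
M_\nu\ddot{\mathbf{x}}-2J_5\dot{\mathbf{x}}+K_\nu\mathbf{x}=0,\\
-M_\nu\Box_{-\varepsilon}\Box_\varepsilon\mathbf{x}-J_5(\Box_\varepsilon-\Box_{-\varepsilon})\mathbf{x}+K_\nu\mathbf{x}=0.
\end{gather*}
The index $\nu=n$ corresponds to the center of mass, and $\nu=0$ to the motion relative to it. Let
\[
g(z)=\sum_{j=-N}^N\gamma_jz^j,\qquad S(z)=g(z)g(1/z).
\]
Throughout the paper, the operator is \emph{consistent}, which means that it satisfies the assumptions of \cite[Theorem 4.2]{RS}:
\begin{equation}
\gamma_N\gamma_{-N}\neq0,\qquad g(1)=0,\qquad g'(1)=1.
\label{cons}
\end{equation}
With $z=e^{\lambda\varepsilon}$, the characteristic matrices are
\begin{gather*}
\mathcal{P}_\nu(\lambda)=\lambda^2M_\nu-2\lambda J_5+K_\nu,\\
\tilde{\mathcal{P}}_\nu(\varepsilon,\lambda)=-\frac{S(z)}{\varepsilon^2}M_\nu-\frac{g(z)-g(1/z)}{\varepsilon}J_5+K_\nu .
\end{gather*}
Let $\mathcal{Q}_\nu$ and $\tilde{\mathcal{Q}}_\nu$ be the sets of all the complex zeros $\lambda$ of their determinants. The numbers $z=e^{\lambda\varepsilon}$, $\lambda\in\tilde{\mathcal{Q}}_\nu$, are the \emph{multipliers} of D.E.L.

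Let $E=\{0\}$ or $E=\{0,n\}$, and let $s=d\,|E|$. We consider the two following conditions.
\begin{itemize}
\item[(C)] The set $\bigcup_{\nu\in E}\mathcal{Q}_\nu$ has $2s$ elements, it lies in $i\mathbb{R}^\star$, and the ratios of its elements are rational.
\item[(D)] The set $\bigcup_{\nu\in E}\tilde{\mathcal{Q}}_\nu$ has $4Ns$ elements modulo $2i\pi/\varepsilon$, it lies in $i\mathbb{R}^\star$, and the ratios of its elements are rational.
\end{itemize}
For $E=\{0,n\}$, these are the periodicity criteria in parts 1 and 2 of \cite[Theorem 5.1]{RS}, together with the genericity assumptions made there. Part 3 of that theorem, on choreographies, assumes both (C) and (D) for $E=\{0\}$.

If $\lambda$ belongs to $\tilde{\mathcal{Q}}_\nu$, so does $\lambda+2i\pi/\varepsilon$. Hence (D) holds if and only if there are $4Ns$ distinct multipliers and all of them are roots of unity other than 1.

\begin{remark}\rm
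We take $\tilde{\mathcal{Q}}_\nu$ as it is defined in \cite{RS}, namely as the set of all complex roots. When the multipliers are simple, this is the reading under which commensurability is equivalent to the periodicity of all the pseudo-periodic solutions, or of all the solutions on a grid $t_0+\varepsilon\mathbb{Z}$. To ask for commensurability of only one selected logarithm of each multiplier is a weaker requirement, which we do not study.
\end{remark}

Each of (C) and (D) forces $\det M_\nu\neq0$ for $\nu\in E$, since otherwise there would be too few roots. We assume this from now on. The transpose of $\mathcal{P}_\nu(\lambda)$ is $\mathcal{P}_\nu(-\lambda)$, so that
\begin{equation}
\prod_{\nu\in E}\det\mathcal{P}_\nu(\lambda)=C\prod_{j=1}^s(\lambda^2+\omega_j^2),\qquad C\neq0 .
\label{freq}
\end{equation}
We call $\omega_1,\ldots,\omega_s$ the \emph{frequencies}. They are complex numbers defined up to sign. Our results on D.E.L. need the hypothesis
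\begin{itemize}
\item[(H)] $J_5=0$, or $\gamma_{-j}=-\gamma_j$ for all $j$.
\end{itemize}
All the numerical experiments of \cite{RS} have $J_5=0$.

\begin{proposition}
Under (H), condition (D) holds if and only if the numbers $\omega_j^2$ are distinct and, for each $j$, the $4N$ zeros of $S(z)-\varepsilon^2\omega_j^2$ are distinct roots of unity. In that case no $\omega_j$ vanishes.
\label{propred}
\end{proposition}

\begin{proof}
In both cases of (H) we have $\tilde{\mathcal{P}}_\nu(\varepsilon,\lambda)=\mathcal{P}_\nu(\mu)$ with $\mu^2=-S(z)/\varepsilon^2$. In the second case, $\mu=g(z)/\varepsilon$. By (\ref{freq}),
\[
\prod_{\nu\in E}\det\tilde{\mathcal{P}}_\nu(\varepsilon,\lambda)=C\prod_{j=1}^s\left(\omega_j^2-\varepsilon^{-2}S(z)\right).
\]
Since $S$ has a double zero at $z=1$, a factor with simple zeros has $\omega_j\neq0$ and does not vanish at 1. The result follows.
\end{proof}

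\section{Cyclotomic values of reciprocal Laurent polynomials}

Let $F(z)=P(z+1/z)$, where $P\in\mathbb{C}[x]$ has degree $m\geq2$. We say that $c\in\mathbb{C}$ is a \emph{cyclotomic value} of $F$ if all the zeros of $F-c$ are roots of unity. Multiple zeros are allowed. Equivalently, the fibre $P^{-1}(c)$ consists of numbers $2\cos\theta$ with $\theta\in\pi\mathbb{Q}$. We say that $F$ is \emph{of Chebyshev type} if $F=\alpha(z^m+z^{-m})+\beta$. Such an $F$ has infinitely many cyclotomic values.

\begin{theorem}
If $F$ is not of Chebyshev type, it has at most three cyclotomic values. This bound is attained for every $m\geq2$.
\label{thmmain}
\end{theorem}

The bound is attained by the Dirichlet kernel $G_m(z)=\sum_{|r|\leq m}z^r$. It has the cyclotomic values $0$ and $\pm1$, because
\begin{equation}
z^m(z-1)G_m=z^{2m+1}-1,\qquad z^m(z-1)(G_m\mp1)=(z^{m+1}\pm1)(z^m\mp1).
\label{dirichlet}
\end{equation}
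The remainder of this section proves the upper bound. Four cyclotomic values must be spread out, on average over their conjugates, because their differences are algebraic integers. On the other hand, each nonzero coefficient of $1/F$ forces them closer together. The comparison leaves only a few shapes for $F$, which we then examine.

\subsection{Preliminaries on algebraic integers}

Let $\varphi=(1+\sqrt5)/2$. We use three known facts.
\begin{itemize}
\item[(F1)] (Kronecker \cite{K}) An algebraic integer whose conjugates all lie in $[-2,2]$ is conjugate to $2\cos(2\pi/e)$ for some integer $e\geq1$.
\item[(F2)] (Siegel \cite[Theorem III]{Si}) The arithmetic mean of the conjugates of a totally positive algebraic integer other than 1 is at least $3/2$, with equality only for $\varphi^{\pm2}$.
\item[(F3)] If four cosines of rational multiples of $\pi$ are irrational and have sum zero, they form two pairs of opposite numbers.
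\end{itemize}
Fact (F3) goes back to \cite{W}. It may be read off \cite[Theorem 5.1 and Table 2]{KKPR}, where every indecomposable relation of length 1 or 4 contains a rational cosine.

If $f\geq0$ is a function on a finite set, we denote by $\gm{f}$ its geometric mean. This mean is monotone and multiplicative. It is also superadditive:
\begin{equation}
\gm{f+h}\geq\gm{f}+\gm{h},
\label{super}
\end{equation}
as one sees by applying the arithmetic-geometric mean inequality to $f/(f+h)$ and $h/(f+h)$. We regard an element $\alpha$ of a Galois number field as the function $\sigma\mapsto\alpha^\sigma$ on the Galois group. If $\alpha$ is a nonzero algebraic integer, then $\gm{|\alpha|}\geq1$.

\subsection{Coefficient inequalities}

After an affine change of $F$, we may suppose that $P$ is monic and that the constant term of the Laurent polynomial $F$ is zero. Then $\Phi(z)=z^mF(z)$ is a palindromic polynomial of degree $2m$, with $\Phi(0)=1$ and no term in $z^m$. It satisfies $\Phi\equiv1\pmod{z^m}$ if and only if $F$ is of Chebyshev type. We write $[z^r]f$ for the coefficient of $z^r$ in $f$.

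\begin{lemma}
Suppose that $F$ is real, that $c'<c''$, and that all the zeros of $F-c'$ and $F-c''$ lie on the unit circle. Set
\[
c_*=\frac{c'+c''}{2},\qquad R=\frac{4}{c''-c'} .
\]
There is a function $B(z)=\sum_{r\geq0}b_rz^r$ with real coefficients, holomorphic and without zeros in the open unit disk, such that $b_0=1$ and
\begin{gather}
B\equiv(\Phi-c_*z^m)^{-1}\pmod{z^{2m}},\label{congr}\\
\left|[z^r]\log B\right|\leq2\log R\qquad(r\geq1),\label{cara}\\
\left|[z^l](BV^2)\right|\leq R\,\|V\|^2\qquad(l\geq0,\ V\in\mathbb{R}[z]),\label{hankel}\\
\sum_{r\geq0}\left(1+\frac rm\right)b_r^2\leq R^2.\label{area}
\end{gather}
Here $\|V\|^2$ is the sum of the squares of the coefficients of $V$.
\label{lemB}
\end{lemma}

\begin{proof}
The polynomials $P-c'$ and $P-c''$ have all their zeros in $[-2,2]$. Let $\xi_1\leq\cdots\leq\xi_{m-1}$ be the zeros of $P'$, and let $\xi_0=-2$, $\xi_m=2$. By interlacing,
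\[
(-1)^{m-j}(P(\xi_j)-c)\geq0\qquad(0\leq j\leq m)
\]
for $c=c'$ and for $c=c''$. These inequalities are therefore strict for $c'<c<c''$, and $P-c$ then has $m$ zeros in $[-2,2]$. Hence $F$ omits the segment $[c',c'']$ in the open unit disk.

The map $w\mapsto c_*+(w+1/w)/R$ sends the disk conformally onto the complement of this segment in the Riemann sphere. So there is a holomorphic map $\Psi$ of the disk into itself, with real coefficients, such that
\[
F=c_*+\frac1R\left(\Psi+\frac1\Psi\right).
\]
It vanishes only at 0, where $\Psi\sim z^m/R$. We set $B=R\Psi/z^m$. Then $B$ has no zeros, $|B|\leq R$ by the Schwarz lemma, and $\Phi-c_*z^m=1/B+z^{2m}B/R^2$. This gives (\ref{congr}).

The function $\log R-\log B$ has nonnegative real part and equals $\log R$ at 0, so (\ref{cara}) is Carath\'eodory's coefficient inequality. Inequality (\ref{hankel}) follows from Cauchy's formula and Parseval's identity. Finally, $z\mapsto z+1/z$ is injective in the disk, so $\Psi$ takes each value at most $m$ times. The integral of $|\Psi'|^2$ over the disk, which equals $\pi R^{-2}\sum_r(m+r)b_r^2$, is thus at most $m\pi$. This is (\ref{area}).
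\end{proof}

From now on, $F$ is not of Chebyshev type. Let $Z$ be a finite set of at least two cyclotomic values of $F$. The zeros of the polynomials $P-c$, $c\in Z$, generate a real Galois number field $\mathbb{K}$. The coefficients of $F-c$ are integers of $\mathbb{K}$. Hence so are the coefficients of $F$, those of the power series $1/\Phi$, and the elements of $Z$.

For each $\sigma\in\mathrm{Gal}(\mathbb{K}/\mathbb{Q})$, the elements of $Z^\sigma$ are cyclotomic values of $F^\sigma$. We apply Lemma \ref{lemB} to $F^\sigma$, with $c'=\min Z^\sigma$ and $c''=\max Z^\sigma$. In this way $L=c''-c'$, $R=4/L$, $c_*$ and the $b_r$ become functions of $\sigma$. We say that $b_r$ is \emph{integral} if it has the form $\sigma\mapsto\beta^\sigma$ for an integer $\beta$ of $\mathbb{K}$. By (\ref{congr}), $b_r=[z^r](1/\Phi)$ is integral for $r<m$. We put $b_r=0$ for $r<0$.

Let $k$ be the least positive index such that $b_k\neq0$. Since $F$ is not of Chebyshev type, we have $k<m$.

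\begin{proposition}
We have $\gm{L}\leq4\exp(-1/2)<2.43$. If $Z$ has four elements, we also have
\begin{equation}
\gm{R}\leq4\cdot5^{-5/12}<2.05 .
\label{fekete}
\end{equation}
\label{proplength}
\end{proposition}

\begin{proof}
By (\ref{cara}), $2\log R\geq|b_k|$. The arithmetic mean of $|b_k|$ is at least $\gm{|b_k|}\geq1$. So $\gm{R}\geq\exp(1/2)$, which is the first claim.

Consider four points $-1<u<v<1$ and set $v-u=2w$. We have $(1+u)(1-v)\leq(1-w)^2$ and $(1-u)(1+v)\leq(1+w)^2$. So the product of the six mutual distances is at most $4w(1-w^2)^2\leq2^6\,5^{-5/2}$. By scaling, the product $\Delta$ of the six differences of the elements of $Z$ satisfies $|\Delta|\leq5^{-5/2}L^6$ at each $\sigma$. Since $\Delta$ is a nonzero algebraic integer, $\gm{L}\geq5^{5/12}$.
\end{proof}

The next lemma shows that a second nonzero coefficient, suitably placed, is enough to contradict (\ref{fekete}).

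\begin{lemma}
Let $l>k$ and suppose that $b_l$ is integral and nonzero. Suppose also that either $l=2k$, or $b_{l-k}=0$ and $|b_{l-2k}|\leq|b_k|$ at each $\sigma$. Then $\gm{R}>2.05$.
\label{lemtwo}
\end{lemma}

\begin{proof}
Let first $l\neq2k$. The exponents in $V=v_0+v_1z^k+v_2z^{l-k}+v_3z^l$ are distinct. We have $b_{2k-l}=0$, because $0\neq2k-l<k$, and $b_{l-k}=0$. Therefore
\[
[z^l](BV^2)=b_lv_0^2+2b_kv_0v_2+2v_0v_3+2v_1v_2+b_{l-2k}v_1^2 .
\]
At each $\sigma$ we choose $v_0=10$, $v_1=2\sgn b_k$, $v_2=6\sgn(b_kb_l)$ and $v_3=5\sgn b_l$. The first four terms then have the same sign, and (\ref{hankel}) gives
\[
165R\geq100|b_l|+116|b_k|+124 .
\]
By (\ref{super}), $\gm{R}\geq340/165>2.06$.

Let now $l=2k$. It suffices to prove that at each $\sigma$
\begin{equation}
R\geq2.07\,|b_kb_l|^{2/5}.
\label{pointwise}
\end{equation}
If $b_l>0$, we take $V=3+2\sgn(b_k)z^k+z^{2k}$ in (\ref{hankel}). The weighted arithmetic-geometric mean inequality yields
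\[
14R\geq9b_l+12|b_k|+10\geq\left(\tfrac{45}{2}b_l\right)^{2/5}(30|b_k|)^{2/5}\,50^{1/5}>29\,|b_kb_l|^{2/5},
\]
since $675^2\cdot50>29^5$. This implies (\ref{pointwise}).

If $b_l<0$, we use (\ref{cara}) with $[z^{2k}]\log B=b_l-b_k^2/2$. Since $t\geq\frac45(1+\log\frac{5t}4)$ for all $t>0$, we get
\[
\log R\geq\frac{|b_l|}{2}+\frac{b_k^2}{4}\geq\frac35\left(1+\log\frac54\right)+\frac25\log|b_kb_l| .
\]
The constant on the right exceeds $0.73>\log2.07$, and (\ref{pointwise}) holds again.
\end{proof}

\subsection{The case of four cyclotomic values}

\begin{proof}[Proof of Theorem \ref{thmmain}]
Suppose that $F$ is not of Chebyshev type and that $Z$ consists of four cyclotomic values. We set $a=-b_k$, a nonzero integer of $\mathbb{K}$.

\medskip\noindent\emph{Step 1: the coefficients of $F$ are in geometric progression.}
Suppose that $b_l\neq0$ for some $l$ with $k<l<m$, and take the least such $l$. If $l\neq2k$, then $b_{l-k}=0$ and $b_{l-2k}\in\{0,b_k\}$. So Lemma \ref{lemtwo} applies in all cases and contradicts (\ref{fekete}). Hence $1/\Phi\equiv1-az^k\pmod{z^m}$. Since $\Phi$ is palindromic,
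\begin{equation}
F(z)=\sum_{j=0}^qa^j\left(z^{m-jk}+z^{jk-m}\right),
\label{geom}
\end{equation}
where $q\geq1$ is the largest integer such that $qk<m$.

\medskip\noindent\emph{Step 2: $k$ divides $2m$.}
Let $A(w)=\sum_{j=0}^qa^jw^j$, $A^*(w)=w^qA(1/w)$ and $l=2m-qk$. Then $m<l<2m$ and $\Phi=A(z^k)+z^lA^*(z^k)$. By (\ref{congr}), at each $\sigma$,
\[
B\equiv\frac{1}{A(z^k)}+\frac{c_*z^m}{A(z^k)^2}-\frac{z^lA^*(z^k)}{A(z^k)^2}\pmod{z^{2m}} .
\]
The exponents in these three series are congruent modulo $k$ to $0$, $m$ and $2m$ respectively. If $k$ does not divide $2m$, these classes are distinct. Then $b_l=-a^q$ is integral and nonzero, and $b_{l-k}=b_{l-2k}=0$. Lemma \ref{lemtwo} again contradicts (\ref{fekete}).

\medskip\noindent\emph{Step 3: $k$ divides $m$.}
Otherwise $\xi=e^{2i\pi/k}$ satisfies $\xi^m=-1$, and (\ref{geom}) gives $F(\xi z)=-F(z)$. So the opposite of a cyclotomic value is a cyclotomic value. The set $Z$ contains two nonzero elements $u,v$ with $u^2\neq v^2$. For the set $\{\pm u,\pm v\}$ we have $L=2\max(|u|,|v|)$, whence
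\[
|uv(u^2-v^2)|\leq2\cdot3^{-3/2}(L/2)^4
\]
at each $\sigma$. This gives $\gm{L}\geq2(3^{3/2}/2)^{1/4}>2.5$, contrary to Proposition \ref{proplength}.

\medskip
Thus $F(z)=F_1(z^k)$, where $F_1$ has degree $m/k\geq2$ and the same cyclotomic values as $F$. Replacing $F$ with $F_1$, we may suppose that (\ref{geom}) holds with $k=1$ and $q=m-1$. Four cases remain.

\medskip\noindent\emph{Step 4: the case $a^2=1$.}
Replacing $F(z)$ with $(-1)^mF(-z)$ if necessary, we have $a=1$ and $F=G_m-1$. Since $b_1=-1$, inequality (\ref{cara}) shows that any two cyclotomic values of $G_m$ differ by less than $2.43$. Let $c$ be one of them. It is a totally real algebraic integer, and its conjugates are cyclotomic values of $G_m$ as well. Comparing them with the values $\pm1$ given by (\ref{dirichlet}), we see that they lie in $(-1.43,1.43)$.

By (F1), $c$ is conjugate to $2\cos(2\pi/e)$ with $2\leq e\leq8$. For $e=2,5,7$ some conjugate is less than $-1.6$. For $e=8$ the two conjugates differ by $2\sqrt2>2.43$. Hence $c\in\{0,\pm1\}$, and there are only three cyclotomic values.

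\medskip\noindent\emph{Step 5: the case $a^2\neq1$ and $m\geq4$.}
From (\ref{geom}) we get $(1-az)(\Phi-c_*z^m)\equiv1+z^mH\pmod{z^{2m}}$, where
\[
H=-(a^m+c_*)(1-az)+(1-a^2)\sum_{r=1}^{m-1}a^{m-r}z^r .
\]
So $B\equiv(1-az)(1-z^mH)\pmod{z^{2m}}$. Here $c_*$ occurs only in degrees up to $m+2<2m-1$, and we find $b_{2m-1}=-a(1-a^2)^2$. This coefficient is integral and nonzero. We keep the terms $r=0,1,2m-1$ in (\ref{area}) and apply (\ref{super}):
\[
\gm{R}^2\geq1+\frac{m+1}{m}+\frac{3m-1}{m}=5 .
\]
This contradicts (\ref{fekete}).

\medskip\noindent\emph{Step 6: the case $a^2\neq1$ and $m=3$.}
Here $P=x^3+ax^2+(a^2-3)x-2a$. For $c\in Z$, the zeros $x_1,x_2,x_3$ of $P-c$ satisfy
\begin{equation}
x_1+x_2+x_3+a=0,\qquad x_1^2+x_2^2+x_3^2+a^2=6 .
\label{cubic}
\end{equation}
Suppose that this fibre does not meet $\{0,\pm1\}$. We average the second equation over the Galois group. By (F2), each of the four squares is $\varphi^2$ or $\varphi^{-2}$. Then (\ref{cubic}) forces $\{x_1,x_2,x_3,a\}=\{\pm\varphi,\pm\varphi^{-1}\}$. So at most one of the four fibres avoids $\{0,\pm1\}$.

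The fibres are disjoint. Hence exactly one of them avoids $\{0,\pm1\}$, and each of $0,1,-1$ lies in one of the others. After a conjugation we may suppose $|a|=\varphi$. For the fibre which contains $x_1=\sgn a$, equations (\ref{cubic}) give
\[
(x_2-x_3)^2=2(5-\varphi^2)-(1+\varphi)^2<0 ,
\]
which is absurd.

\medskip\noindent\emph{Step 7: the case $m=2$.}
The four fibres are disjoint pairs $\{x,y\}$, possibly with $x=y$, such that $x+y=-a\neq0$. If two of them, $\{x,y\}$ and $\{x',y'\}$, consisted of irrational numbers, the relation $x+y-x'-y'=0$ would contradict (F3). So three of the fibres contain rational integers, say $p_1<p_2<p_3$.

Let $y=-a-p_1$. Both $y$ and $y-(p_3-p_1)$ belong to the fibres, so all their conjugates lie in $[-2,2]$. As $p_3-p_1\geq2$, all the conjugates of the algebraic integer $y-1$ lie in $[-1,1]$. Taking the norm, we get $y-1\in\{0,\pm1\}$. Thus $a\in\mathbb{Z}$, and these three fibres consist of integers. But a nonzero integer is the sum of at most two unordered pairs taken from $\{-2,\ldots,2\}$. This last contradiction proves the theorem.
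\end{proof}

\begin{remark}\rm
By \cite{BS}, a curve in $(\mathbb{C}^\star)^2$ whose Newton polygon has area $W$ contains either infinitely many torsion points or at most $22W$ of them. Consider the curve $(P(x)-P(y))/(x-y)=0$, with $x=z+1/z$ and $y=w+1/w$. Here $W=2(m-1)^2$, and each cyclotomic value $c$ for which $F-c$ has simple zeros provides $4m(m-1)$ torsion points. So, when the torsion points are finite in number, there are at most ten such values. Theorem \ref{thmmain} removes both restrictions and gives the exact constant.
\label{remBS}
\end{remark}

\section{Obstructions to periodicity and choreographies}

We say that $\Box_\varepsilon$ is \emph{of St\"ormer type} if $S(z)=(2-z^{2N}-z^{-2N})/(4N^2)$, that is, if
\[
-\Box_{-\varepsilon}\Box_\varepsilon\mathbf{x}(t)=\frac{\mathbf{x}(t+2N\varepsilon)-2\mathbf{x}(t)+\mathbf{x}(t-2N\varepsilon)}{(2N\varepsilon)^2}.
\]
By (\ref{cons}), $S$ has degree $2N$ and $S(e^{i\theta})\sim\theta^2$ as $\theta\to0$. So $\Box_\varepsilon$ is of St\"ormer type if and only if $S$ is of Chebyshev type. If $N=1$ or if the $\gamma_j$ are real, the only such operator is the centered difference $g(z)=(z^N-z^{-N})/(2N)$. Indeed, in these two cases $g(z)$ and $g(1/z)$ vanish to the same order at each $2N$-th root of unity.

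\begin{theorem}
Assume (\ref{cons}) and (H).
\begin{enumerate}
\item If $\Box_\varepsilon$ is not of St\"ormer type and (D) holds, then $s\leq3$.
\item If $\Box_\varepsilon$ is of St\"ormer type, then (D) holds if and only if $(N\varepsilon\omega_j)^2=\sin^2\theta_j$ for $s$ distinct angles $\theta_j\in\pi\mathbb{Q}\cap(0,\pi/2)$.
\end{enumerate}
\label{thmthree}
\end{theorem}

\begin{proof}
By Proposition \ref{propred}, (D) provides $s$ distinct cyclotomic values $\varepsilon^2\omega_j^2$ of $S$. So part 1 follows from Theorem \ref{thmmain}. In part 2, the equation $S(z)=\varepsilon^2\omega_j^2$ reads $z^{2N}+z^{-2N}=2-4(N\varepsilon\omega_j)^2$. Its solutions are $4N$ distinct roots of unity exactly when the right-hand side is $2\cos2\theta_j$ with $\theta_j\in\pi\mathbb{Q}\cap(0,\pi/2)$.
\end{proof}

The next result also covers the operators of St\"ormer type.

\begin{theorem}
Assume (\ref{cons}), (H) and (D). If $j\neq j'$ and $\omega_j^2/\omega_{j'}^2=p/q$ with coprime integers $p,q$, then $|p-q|\leq2$. In particular, $\omega_j/\omega_{j'}$ is never rational, and (C) fails as soon as $s\geq2$.
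\label{thmincomp}
\end{theorem}

\begin{proof}
The Laurent polynomial $F=S/(\gamma_N\gamma_{-N})$ is monic. It has the distinct nonzero cyclotomic values $c_j=\varepsilon^2\omega_j^2/(\gamma_N\gamma_{-N})$. Since $F(1)=0$, the number $-c_j$ is the product of the numbers $2-x$, where $x$ runs over the zeros of $P-c_j$. So $c_j$ and $c_{j'}$ are integers of the field $\mathbb{K}$ attached to these two values. By B\'ezout's identity, $c_j=p\eta$ and $c_{j'}=q\eta$ for a nonzero integer $\eta$ of $\mathbb{K}$.

Suppose that $\Box_\varepsilon$ is not of St\"ormer type. Subtracting from $F$ its constant term does not change the difference of two values. So Proposition \ref{proplength} gives
\[
|p-q|\leq\gm{|c_j-c_{j'}|}<2.43 .
\]
If $\Box_\varepsilon$ is of St\"ormer type, then $c_j=-4\sin^2\theta_j$ has all its conjugates in $(-4,0)$, and so has $c_{j'}$. Thus $p$ and $q$ have the same sign and $1\leq|p|,|q|\leq3$. Again $|p-q|\leq2$.

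The last assertion follows because two distinct nonzero squares of integers differ by at least 3.
\end{proof}

The bound 2 is attained in Theorem \ref{thmthree}(2) by the angles $\pi/3$ and $\pi/6$. Since $s=d$ for $E=\{0\}$ and $s=2d$ for $E=\{0,n\}$, the two theorems give the following limits to \cite[Theorem 5.1]{RS}.

\begin{corollary}
Assume (\ref{cons}) and (H), with $N$ and $\varepsilon$ arbitrary.
\begin{enumerate}
\item The hypotheses of part 3 of \cite[Theorem 5.1]{RS} imply $d=1$.
\item The periodicity criteria of parts 1 and 2 of that theorem are never fulfilled together.
\item If $\Box_\varepsilon$ is not of St\"ormer type, the discrete hypothesis of part 3 alone implies $d\leq3$, and the criterion of part 2 implies $d=1$.
\end{enumerate}
\label{coro}
\end{corollary}

\begin{remark}\rm
The experiments on D.E.L. in \cite[Section 6]{RS} have $J_5=0$ and classical frequencies in the ratios $2:5$ and $1:2:3$. By Theorem \ref{thmincomp}, no consistent operator and no time delay satisfy (D) for these lagrangians. Individual solutions may still be periodic. For instance, a single pair of roots $\pm\lambda\in i\mathbb{R}^\star$ always gives a periodic solution.
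\end{remark}

\section{Periodicity as the time delay tends to zero}

The convergence results of \cite{RS} fix the lagrangian and the coefficients $\gamma_j$, and let $\varepsilon$ tend to 0. Under (H), condition (D) can hold along such a sequence of delays only for a single frequency and an operator of St\"ormer type.

\begin{proposition}
Fix a lagrangian and coefficients $\gamma_j$ satisfying (\ref{cons}) and (H). The number of delays $\varepsilon>0$ for which (D) holds is at most three if the operator is not of St\"ormer type. It is at most nine if the operator is of St\"ormer type and $s\geq2$.
\end{proposition}

\begin{proof}
In the first case, distinct delays give distinct cyclotomic values $\varepsilon^2\omega_1^2$ of $S$, and Theorem \ref{thmmain} applies.

In the second case, fix a delay $\varepsilon$ for which (D) holds. Let $\alpha\neq\beta$ be the angles attached to $\omega_1,\omega_2$ by Theorem \ref{thmthree}(2). Let $\alpha',\beta'$ be the angles for another such delay $\varepsilon'\neq\varepsilon$. Then $\sin\alpha\sin\beta'=\sin\alpha'\sin\beta$, that is,
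\[
\cos(\alpha-\beta')-\cos(\alpha+\beta')-\cos(\beta-\alpha')+\cos(\beta+\alpha')=0 .
\]
These four terms cannot cancel in pairs. The sum of the first two is positive. If the first cancels the third and the second cancels the fourth, then $\{\alpha,\beta'\}=\{\alpha',\beta\}$, which gives $\alpha=\alpha'$ and $\varepsilon=\varepsilon'$. In the remaining case,
\[
|\alpha-\beta'|+\beta+\alpha'=\pi=|\beta-\alpha'|+\alpha+\beta' .
\]
Adding these equations gives $\max(\alpha,\beta')+\max(\alpha',\beta)=\pi$, although all the angles are less than $\pi/2$.

By (F3), one of the angles $\alpha\pm\beta'$, $\beta\pm\alpha'$ has a rational cosine. It is thus congruent to $0$, $\pi/3$, $\pi/2$ or $2\pi/3$ modulo $\pi$. The open intervals of length $\pi$ centered at $\alpha$ and at $\beta$ each contain at most four such angles. Each of these angles determines $\beta'$ or $\alpha'$, and hence $\varepsilon'$. This leaves at most eight values for $\varepsilon'$.
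\end{proof}

We do not claim that nine is optimal.

\section{Examples with three and four frequencies}

Both examples use the three-term operators of \cite[Section 6]{RS},
\[
(\gamma_{-1},\gamma_0,\gamma_1)=\left(-\tfrac12+i\kappa,\,-2i\kappa,\,\tfrac12+i\kappa\right),\qquad\kappa\in\mathbb{R}.
\]
With $x=z+1/z$, $y=2-x$ and $\tau=\frac14+\kappa^2$, we have
\[
S=y-\tau y^2,\qquad g(z)-g(1/z)=z-1/z .
\]
Such an operator is consistent, and it is of St\"ormer type only for $\kappa=0$.

Let us first show that the bound of Theorem \ref{thmthree}(1) is attained. We choose $\kappa$ so that $\tau=1/(4-\varphi)$. Then $S=\tau(4-2\varphi+x(\varphi-x))$. The three pairs
\[
\left\{2\cos\tfrac{2\pi}{15},\,2\cos\tfrac{8\pi}{15}\right\},\qquad
\left\{2\cos\tfrac{\pi}{5},\,2\cos\tfrac{\pi}{2}\right\},\qquad
\left\{2\cos\tfrac{\pi}{3},\,2\cos\tfrac{2\pi}{5}\right\}
\]
all have sum $\varphi$, and their products are $\varphi-2$, $0$ and $\varphi-1$. We take $d=3$, $J_5=0$, $M_0=I_3$ and
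\begin{equation}
K_0=\frac{\tau}{\varepsilon^2}\diag(2-\varphi,\ 4-2\varphi,\ 3-\varphi).
\label{golden}
\end{equation}
The multipliers are the twelve numbers $e^{\pm2i\pi r/60}$ with $r\in\{4,16,6,15,10,12\}$. So (D) holds for $E=\{0\}$, and every relative motion has period $T=60\varepsilon$. Let $\mathbf{u}$ be a relative motion made of the harmonics $e^{\pm2i\pi rt/T}$, and suppose that $n$ divides none of the six numbers $r$, for instance $n=7$. Then the functions $\mathbf{u}(t+jT/n)$, $1\leq j\leq n$, have sum zero. For a lagrangian without linear terms, they form a choreography of D.E.L. in which every multiplier may be excited.

For arbitrary $N$, we replace $g(z)$ with $g(z^N)/N$ and $K_0$ with $K_0/N^2$. The new multipliers are the $N$-th roots of the previous ones, so the bound three is attained for every $N$. We may also take $d=1$, $M_0=M_n=1$, and choose for $K_0$ and $K_n$ two of the diagonal entries of (\ref{golden}). Then the criterion of part 2 and the hypotheses of part 3 of \cite[Theorem 5.1]{RS} hold. Hence all the bounds on $d$ in Corollary \ref{coro} are sharp.

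Let us show next that (H) cannot be dropped from Theorem \ref{thmthree}. We take $\kappa^2=1/28$, so that $\tau=2/7$, together with $\varepsilon=1$, $d=4$, $M_0=I_4$ and
\[
K_0=\frac27\diag(1,1,-1,-1),\quad J_5=\frac17\diag(\sqrt3\,\Omega,\sqrt{15}\,\Omega),\quad\Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
Since $(z-1/z)^2=y^2-4y$, the determinants of the two blocks of $7\tilde{\mathcal{P}}_0$ are
\begin{align*}
(2y^2-7y+2)^2+3(y^2-4y)&=4(x-1)(x^3-3x-1),\\
(2y^2-7y-2)^2+15(y^2-4y)&=4(x^4-x^3-4x^2+4x+1).
\end{align*}
The sixteen multipliers are therefore the primitive roots of unity of orders 6, 18 and 15. So (D) holds with four frequencies, for an operator which is not of St\"ormer type.

We do not know whether (C) and (D) can hold together for some $d\geq2$. By Theorem \ref{thmincomp}, any such example with a consistent operator must have both a gyroscopic term and a scale derivative which is not antisymmetric.

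\end{document}
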